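# Recruitability of Linear-Threshold Brain Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical selective recruitment (HSR) models goal-driven attention as the tracking, by fast subnetworks, of references set by slower ones. Its central hypothesis is that each recruited subnetwork is globally exponentially stable for every constant input. We prove that no algorithm decides this hypothesis from the synaptic weights. For linear-threshold networks with unbounded activation, rational weights of either sign, and arbitrary size, the problem is $\Sigma_1$-complete. It remains so when $-I+W$ is totally Hurwitz, that is, when every linear mode is stable. Consequently, the timescale separation that a recruitable layer needs has no computable bound. The difficulty is that the input can move, silence, or linearize the threshold of every node. We overcome it with a fixed network that sustains activity only if prescribed identities among its signals hold exactly, and we use these identities to verify the run of a Turing machine.

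## I. Introduction

Selective attention requires higher brain areas to steer the activity of lower ones. In the HSR framework of Nozari and Cortés [1], [2], this steering rests on a hierarchy of timescales. A slow layer inhibits the task-irrelevant nodes of the layer below. The remaining nodes then follow an equilibrium determined by the slow layer.

The framework has one essential structural hypothesis. The task-relevant subnetwork must be globally exponentially stable (GES) for *every* constant input. We call such a subnetwork *recruitable*. The aim of HSR is to read this capability off the connectivity, and both [1] and [2] give sufficient conditions for it. An exact condition has been missing.

We show that no exact condition can be checked by an algorithm. Deciding recruitability is as hard as the halting problem, even if one knows that the equilibrium is unique for each input and that all the linear modes are stable.

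### Literature Review

Part I of the HSR papers [2] proves that $-I+W$ must be totally Hurwitz for a network to be recruitable, and conjectures the converse. Part II [1] assumes recruitability in its two recruitment theorems and gives a spectral sufficient condition. The theory is extended to thalamocortical networks in [3] and surveyed in [4]. Diagonal stability is studied as a sufficient condition in [5], [6]. Sabău [7] recently refuted the conjecture with a three-node example, which leaves open whether some other test is exact.

Stability is undecidable for discrete-time saturated systems [8] and for discrete-time systems with rectifier feedback [9]. Uniform stability is undecidable for continuous-time switched linear systems [10]. The work closest to ours is that of Baeumer and Kresin [11]. They prove that global attractivity of the origin for $\dot x=-x+[Wx]_+$ is $\Sigma_1$-complete.

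That theorem concerns the single input $d=0$, so the designer controls every threshold. In our problem the designer controls none. Any subset of nodes can be switched off or made linear, and any threshold can be displaced by an arbitrarily small amount. A hard instance must be stable under all of these changes whenever the simulated machine halts.

We borrow several ideas. The source of undecidability is Hooper's theorem [12], [13]. Stacks are encoded as in [14], [15], and steps are made reversible by recording their history [16]. The integral Lyapunov functions are of the classical Lur'e type, cf. [17]. The plan of penalizing errors and extracting an error-free computation from a limit set also appears in [11].

### Statement of Contributions

Our main contribution is the $\Sigma_1$-completeness of recruitability for unbounded linear-threshold networks with rational, totally Hurwitz dynamics. As a consequence, no computable function of the weights bounds the timescale separation that recruitment requires.

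The main technical contribution is a fixed *core* network that enforces exact constraints in spite of arbitrary thresholds. Its clock oscillates only if the thresholds are approximately right. A second mechanism then turns approximate correctness into exact correctness. The core is a single finite object whose existence we prove by compactness. We do not compute its weights.

*Notation.* We write $\phi(u)=\max\{u,0\}$, applied entrywise. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is its supremum over time. The vector of ones is $\mathbf 1$, the unit vectors are $\mathbf e_s$, and $\partial=d/dt$. Positive constants $c,C$ may change from line to line.

## II. Problem Statement

A task-relevant subnetwork evolves according to
$$\tau\dot x=-x+\phi(Wx+d),\qquad x(0)\ge0, \tag{1}$$
where $W\in\mathbb R^{n\times n}$ and $d$ collects the top-down and background inputs. We call $W$ **recruitable** if (1) is GES towards a unique equilibrium for every constant $d\in\mathbb R^n$. This is assumption (iv) of [1, Thm III.2] and, for the bottom layer, assumption (ii) of [1, Thm IV.3].

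The hypothesis cannot be avoided. When the layer above is at rest, recruitment asks for a map $h$ such that
$$\lim_{\tau\to0}\ \sup_{x(0)\in\mathcal B}|x(1)-h(d)|=0 \tag{2}$$
for every constant $d$ and bounded set $\mathcal B$. Proposition III.1 shows that (2) is equivalent to recruitability.

A matrix is *totally Hurwitz* if all its principal submatrices are Hurwitz. A Turing machine is *mortal* if it halts from every state and every bi-infinite tape. Mortality is $\Sigma_1$-complete under many-one reductions [12], [13]; see [11, Prop. 3.2] for an explicit reduction.

**Theorem II.1. *(Undecidability of recruitability).*** There is an algorithm that maps each Turing machine $\mathcal M$ to a rational matrix $W$ such that:

1. $-I+W$ is totally Hurwitz;
2. if $\mathcal M$ is mortal, then $W$ is recruitable;
3. otherwise, for some constant $d$, (1) has a bounded solution that does not converge.

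Recruitability of rational matrices of arbitrary size is therefore $\Sigma_1$-complete, also when restricted to $-I+W$ totally Hurwitz.

**Corollary II.2. *(No computable timescale separation).*** There is no total computable map $W\mapsto\tau_W\in\mathbb Q_{>0}$ such that, for every recruitable rational $W$, the solutions of (1) with $\tau=\tau_W$ and constant $d$ satisfy $|x(1)-h(d)|\le\frac14|x(0)-h(d)|$.

*Proof.* If $-I+W$ is totally Hurwitz, the equilibrium map $h$ is single-valued, continuous and computable. Given such a map $\tau_W$, the inequality would hold for all $(d,x(0))$ exactly when $W$ is recruitable. A violation can be found by searching over rational $(d,x(0))$. Both recruitability and its negation would then be semidecidable, contradicting Theorem II.1. ∎

Section III contains reductions, Section IV builds the core, and Section V proves Theorem II.1.

## III. Pasts, Circuits, and Machines

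For $a\in\mathbb R$ let $\phi_a(u)=\phi(u+a)-\phi(a)$, and let $\phi_\infty(u)=u$ and $\phi_{-\infty}(u)=0$. These functions are nondecreasing, are 1-Lipschitz, vanish at $0$, and depend continuously on the *offset* $a\in[-\infty,\infty]$. A **past** is a bounded solution on $(-\infty,0]$ of the centered dynamics
$$\dot x=-x+\phi_a(Wx),\qquad a\in[-\infty,\infty]^n. \tag{3}$$
A past can be rescaled together with its offsets. Along a past, infinite offsets can be replaced by large finite ones. Then $x+\phi(a)$ is a nonnegative solution of (1) with $\tau=1$ and $d=a-W\phi(a)$.

The next result is a routine compactness argument, given in Appendix A.

**Proposition III.1. *(Recruitability and pasts).*** The following are equivalent: $W$ is recruitable; (2) holds; (3) has no nonzero past for any $a$. Recruitability of rational matrices is semidecidable.

We design networks in the form of *circuits*,
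$$\dot X=-\delta X+G\phi(HX+d). \tag{4}$$
Node $i$ has *input* $(HX+d)_i$ and *output* $\phi$ of that input. Each state is a leaky integral of outputs. We specify a node by the linear part of its input, since its bias is arbitrary.

Let $W=HG/\delta$ and $\tau=1/\delta$. The formulas $X=Gx/\delta$ and $x=\delta(\partial+\delta)^{-1}\phi(HX+d)$ give a bijection between the solutions of (1) and (4) that are bounded in backward time. The same holds for the centered versions.

Constant terms in (4) can be removed by shifting $X$ and $d$. We therefore add constants to states freely, and use a node with large bias as a linear element. Norm bounds always refer to centered variables.

**Lemma III.2. *(Gain of an excitatory-inhibitory pair).*** Let $F_1,F_2$ be nondecreasing and $L$-Lipschitz with $F_1(0)=F_2(0)=0$. Every bounded solution on $(-\infty,0]$ of
$$\dot q=-\delta q+F_1(q')+f,\qquad \dot q'=-\delta q'-F_2(q)+f'$$
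satisfies $\|(q,q')\|\le\delta^{-1}(1+2L/\delta)\|(f,f')\|$.

*Proof.* Let $V=\int_0^qF_2+\int_0^{q'}F_1$. Then $F_1^2+F_2^2\le2LV$ and $\dot V\le-\delta V+\sqrt{2LV}\,|(f,f')|$. Hence $\|(F_1,F_2)\|\le2L\|(f,f')\|/\delta$. Insert this bound in the equations. ∎

We next encode a machine with states $Q$ and alphabet $\Sigma$. View the tape as two stacks, with the scanned symbol on top of the first. Include in the state a bit recording which side of the tape that stack holds. An instruction, or *branch*, $b=(q,s)$ pops $s$ from the first stack, pushes a symbol on one of the stacks, possibly exchanges them, and enters a state $q'$.

Let $\mathsf P_s=(I+2\mathbf e_s\mathbf 1^T)/3$ act on $\mathbb R^\Sigma$. Define two injective column-stochastic maps from $\mathbb R^\Sigma\otimes\mathbb R^\Sigma$ to $\mathbb R^Q\otimes\mathbb R^\Sigma\otimes\mathbb R^\Sigma$:

- $B_b\mathbf c=\mathbf e_q\otimes(\mathsf P_s\otimes I)\mathbf c$;
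- $A_b$ applies the matrix $\mathsf P$ of the pushed symbol to the appropriate factor, performs the exchange if there is one, and tensors with $\mathbf e_{q'}$.

A **run** is a sequence of branches $b_k$ and probability vectors $\mathbf c_k$, $k\in\mathbb Z$, with
$$A_{b_k}\mathbf c_k=B_{b_{k+1}}\mathbf c_{k+1}. \tag{5}$$

**Lemma III.3. *(Runs and mortality).*** A run exists if and only if $\mathcal M$ is not mortal.

*Proof.* Encode a stack $s_0s_1\cdots$ by $\frac23\sum_l3^{-l}\mathbf e_{s_l}$. An infinite computation then satisfies (5) for $k\ge0$, and a limit of its shifts is a run.

Conversely, in a run the two marginals evolve by pushes $\mathbf v\mapsto\mathsf P_s\mathbf v$ and pops $\mathsf P_s\mathbf v\mapsto\mathbf v$. The $\mathsf P_s$ are injective and map the simplex to disjoint sets. A pop that matches an earlier push therefore returns the pushed symbol. Thus $(b_k)_{k\ge0}$ is a computation, whose initial tape is given by the unmatched pops. ∎

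## IV. A Core Network That Enforces Exact Constraints

The core has an external input $w\in\mathbb R^4$. Its states include six *clock* states $u$, from which complex signals $z_1,z_2$ are read, and eight *pulses* $p_j$, $j\in\mathbb Z_8$. Let
$$\theta=\arg z_1,\qquad \theta_j=j\pi/4,\qquad s_j=p_j-p_{j+4}.$$
For small $\beta>0$, let $P_j$ be the set of times at which $|\theta-\theta_j|\le\pi/4+2\beta$ modulo $2\pi$. Let $D_j=D_{j+4}$ be the complement of $P_j\cup P_{j+4}$. The open sets $D_0,\dots,D_3$ cover the time axis.

A bounded solution on $\mathbb R$ is **regular** if the following hold, after adding constants to the states.

- **(R1)** $\theta$ increases onto $\mathbb R$, and $|z_1|$ is within $\beta^3$ of $1$. For each $j$, a designated node reads only $z_1$ and has an input $S_j$ within $\beta^3$ of $\cos(\theta-\theta_j)-\cos\beta$.
- **(R2)** $p_j\ge0$, and $p_j=0$ outside $P_j$. On each interval where $|\theta-\theta_j|\le\pi/8$, the pulse $p_j$ is a multiple of $e^{-\delta t}$ and is at least $1/2$.
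- **(R3)** For each $j$, a designated node that does not depend on $w$ has input exactly $s_j$, and hence output $p_j$.

**Proposition IV.1. *(The core).*** There are a rational circuit and constants $\beta,\kappa_0,C_1>0$ with the following properties.

1. On every past, for any offsets, the states are bounded by $C_1(\|u\|+\|w\|)$. The clock and pulse states, and the outputs of the designated nodes, are bounded by $C_1\|u\|$.
2. Every past with $u\ne0$ and $\|w\|+\|\dot w\|\le\kappa_0\|u\|$ can be rescaled so that $\|u\|\le C_1$ and every limit of its shifts towards $-\infty$ is regular, with $w$ constant.
3. For $w=0$ and suitable biases, there is a regular $T$-periodic solution with $\rho:=e^{\delta T}\in\mathbb Q\cap(1,1.1)$. On it, $z_1$ traces a strictly convex curve and each $S_j$ has exactly two zeros per period, both simple.

The rest of this section proves the proposition.

### A. Construction

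The constants are chosen in the order
$$\beta;\quad\sigma;\quad\Lambda;\quad K;\quad\kappa;\quad\omega;\quad\mu_1,\dots,\mu_5;\quad\eta,\mu,\kappa_0;\quad\epsilon .$$
The gains $\Lambda,K$ are large and the others are small. The constant $\omega$ is a tolerance used in the analysis. The leak is $\delta=\sigma^{3/2}$, and $\sigma,\delta,\Lambda,K,\kappa$ are rational. We describe each part along with its *nominal* behavior, in which $z_k=e^{ikt}$ and $w=0$.

*Clock.* Identify $\mathbf 1^\perp\subset\mathbb R^3$ isometrically with $\mathbb C$. Let $J$ be the skew-symmetric circulant matrix that acts on it as multiplication by $i$. For $k=1,2$, three nodes read the coordinates of $u^k\in\mathbb R^3$ and have outputs $\bar u^k$. Let
$$\dot u^k=-\delta u^k+\delta(I-\mathbf 1\mathbf 1^T)\bar u^k+kJ\bar u^k+\epsilon f^k, \tag{6}$$
where $f^k\in\mathbf 1^\perp$ is defined below. The signal $z_k$ is the projection of $u^k$ onto $\mathbf 1^\perp$. Nominally these six nodes are linear.

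*Pulses.* For each $j$, two *drivers* read $z_1$ and have nominal inputs $\cos(t-\theta_j\pm\pi/4)-\cos\beta$. With $o_j^\pm$ their outputs, let
$$(\partial+\delta)p_j=c_\beta\,(o_j^+-e^{-\delta\pi/2}o_j^-),$$
where $c_\beta$ normalizes each nominal bump to unit integral. The second bump cancels the first exactly. For small $\beta$ and $\delta$, the nominal pulse satisfies $0\le p_j^*\le1$ and
$$\begin{aligned}
p_j^*&\ge0.9 &&\text{if } |t-\theta_j|\le\tfrac\pi4-\beta, &\quad p_j^*&\le0.6 &&\text{if } |t-\theta_j|\ge\tfrac\pi4,\\
p_j^*&\ge0.15 &&\text{if } |t-\theta_j|\le\tfrac\pi4+\tfrac\beta2, &\quad p_j^*&=0 &&\text{if } |t-\theta_j|\ge\tfrac\pi4+\beta .
\end{aligned}\tag{7}$$
The drivers supply the inputs $S_j$ of (R1).

*Monitors.* The state $m_j$ is the leaky integral of the outputs of two nodes, which read $s_j$ and $-p_j$. Nominally, the first has input $s_j^*$ and the second is linear, so $m_j$ is constant.

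*Detector.* This is a complex state $y$. Let $\mathcal L$ consist of the pair $(3,\operatorname{Re}y)$ and all pairs $(j,v)$ with $0\le j\le3$ and $v\in\{w_1,\dots,w_4,Km_0,\dots,Km_7\}$. For each $(j,v)\in\mathcal L$, two *dwell nodes* read $v\pm s_j$, with nominal inputs $\pm s_j^*$. Let $N_{j,v}$ be the sum of their outputs. Define
$$\ell=2iy+\sigma\sum_{\mathcal L}i^j(v+p_j+p_{j+4}),\qquad \psi_R=\operatorname{Re}z_1,\qquad \psi_I=\operatorname{Re}z_1+\operatorname{Im}z_1 .$$
Four nominally *linear nodes* read $\operatorname{Re}\ell\pm\Lambda\psi_R$ and $\operatorname{Im}\ell\pm\Lambda\psi_I$. Let $N_R,N_I$ be the average outputs of these two pairs, and set
$$\dot y=-\delta y+N_R+iN_I-\sigma\sum_{\mathcal L}i^jN_{j,v}.$$

We use repeatedly that $\phi(a+b)+\phi(a-b)=a+\max\{|a|,|b|\}$. After adding a constant to $y$, it gives
$$\dot y=(2i-\delta)y+n_R+in_I-\sigma\sum_{\mathcal L}i^jE_{j,v}, \tag{8}$$
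$$E_{j,v}=\max\{|\tilde v|,|s_j+e|\}-p_j-p_{j+4}. \tag{9}$$
Here the dwell nodes have inputs $\tilde v\pm(s_j+e)$, where $e$ and $\tilde v-v$ are constants that depend on the pair. The terms $n_R,n_I\ge0$ are the averaged negative parts of the inputs of the linear nodes. Nominally $E$, $n_R$, $n_I$ and $y$ all vanish.

*Probes.* For $0\le j\le3$ and $v\in\{\operatorname{Re}y,\operatorname{Im}y\}$, two nodes read $s_j\pm\kappa v$. Both have nominal input $s_j^*$.

*Feedback to the clock.* Let $\gamma_j=-\cos2(\theta-\theta_j)$. We assign a *kernel* to each of the nodes above, other than the clock nodes.

| Node | Kernel |
|---|---|
| driver with nominal input $\cos(t-t')-\cos\beta$ | $\cos2(t-t')-\cos\beta\cos(t-t')$ |
| any node with nominal input $\pm s_j^*$ | $-\gamma_j$ |
| monitor node reading $-p_j$ | $\gamma_j$ |
| linear node with test signal $\pm\Lambda\psi$ | $\pm\psi$ |

Each kernel, evaluated at the nominal clock, has the form $\operatorname{Re}(c_1e^{-it}+c_2e^{-2it})$. The nodes form five groups:

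1. drivers;
2. monitor nodes;
3. dwell nodes with $v\ne\operatorname{Re}y$;
4. probes;
5. the remaining two dwell nodes and the four linear nodes.

The output of a node in group $l$ enters $f^k$ with coefficient $\mu_lc_k$.

We add six nodes, all with nominal offset zero. A *doubler* reads $\operatorname{Re}z_1$ and enters $f^2$ with coefficient $3\pi$. A *halver* reads $\operatorname{Re}z_1+\eta\operatorname{Im}z_2$ and enters $f^1$ with coefficient $3\pi i/(2\eta)$. For each $k$, two *tuners* read $\operatorname{Re}z_k$ and enter $f^k$ with coefficients $\mu$ and $i\mu$.

Finally, subtract from $f^k$ the projection of $\bar u^k$ multiplied by $\nu_k\in\mathbb C$. Here $\nu_k$ is chosen so that the $k$th Fourier coefficient of the nominal $f^k$ vanishes.

*Rational weights.* Choose $T=2\pi+o(\epsilon)$ with $e^{\delta T}\in\mathbb Q$. Replace the irrational weights by rational ones, with error $o(\epsilon)$, subject to the following rules:

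- $kJ$ is replaced by a multiple of $J$;
- $f^k$ stays in $\mathbf 1^\perp$, and the other nodes read only $z_k$ from $u^k$;
- paired linear nodes keep exactly opposite test signals.

Equations (8) and (9) then remain exact. The remaining errors vanish in the limits taken below.

The pulses and monitors are driven by the clock without feedback. The pair $(\operatorname{Re}y,\operatorname{Im}y)$ has the form in Lemma III.2, for any offsets. This proves part 1 of Proposition IV.1.

### B. Approximate Calibration

The first lemma shows that a node whose input dwells at its threshold detects deviations to first order.

**Lemma IV.2. *(Dwell inequality).*** Suppose that $\dot\theta$, the pulses, and the driver inputs are within $\omega$ of their nominal values, as functions of $\theta$. Let $I$ be one revolution of $\theta$. Let $\alpha$ bound every $|p_l|$ outside $P_l$ during $I$ and the two adjacent revolutions. If $|\tilde v|,|e|\le1/20$ on $I$ and $\omega$ is small, then (9) satisfies
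$$\int_I\gamma_jE\ \ge\ c\Big(\int_I|E|+\int_{I\cap D_j}|\tilde v|+|e|\Big)-C\alpha,$$
where $c,C$ depend only on $\beta$.

*Proof.* During a passage through $P_l$, the function $e^{\delta t}p_l$ first increases and then decreases. Hence $p_l\ge-C\alpha$. Replacing each $p_l$ by $\phi(p_l)1_{P_l}$ changes $E$ by $O(\alpha)$, so we may assume $\alpha=0$.

Then $p_j+p_{j+4}=|s_j|$. Let $\chi=1_{P_j}-1_{P_{j+4}}$. The function $E-e\chi$ is nonnegative and equals $\max\{|\tilde v|,|e|\}$ on $D_j$. It vanishes wherever $\gamma_j\le\sin\beta$, because $|s_j|>1/10$ there by (7). Therefore
$$\int_I\gamma_jE\ge\sin\beta\int_I(E-e\chi)+e\int_I\gamma_j\chi .$$
The last integral is $O(\omega)$ by symmetry, and the claim follows. ∎

**Lemma IV.3. *(Calibration).*** Given $\omega$, the remaining constants can be chosen, with $\epsilon$ arbitrarily small, so that the following holds. Every past as in Proposition IV.1(2) can be rescaled so that $\|u\|\le C$ and, for some $t_0$:

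- **(a)** For all $t\le t_0$, the quantities $|z_1|$, $\dot\theta$, the pulses, and the inputs in groups 1–3 are within $\omega$ of nominal values, as functions of $\theta$.
- **(b)** There are arbitrarily early *calibrated* intervals of length $2\pi$. On these, $y$ is within $\omega$ of a constant, the dwell nodes of group 5 have inputs within $\omega$ of $\pm s_3^*$, and the linear nodes have inputs at least $-\omega$.

For a nominally linear node, any bias that keeps its input nonnegative counts as nominal.

*Proof.* We proceed in four steps.

*(i) Ideal solutions.* In centered variables let $V_k=\sum_l\int_0^{u^k_l}\phi_{a_l}$, and let $V=V_1+V_2$. Then $V_k\ge|\bar u^k|^2/2$ and
$$\dot V_k=-\Theta_k+\epsilon\,\bar u^k\cdot f^k,\qquad \Theta_k=\delta\,\bar u^k\cdot(u^k-\bar u^k)+\delta(\mathbf 1^T\bar u^k)^2\ge0 . \tag{10}$$
For small $\epsilon$, (6) gives $\|u\|\le C\|\bar u\|$. We may thus rescale so that $\sup V=1$, and then $\|u\|\le C$.

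Call a bounded solution on $\mathbb R$ *ideal* if it solves the core with $\epsilon=0$ and satisfies $\Theta_k\equiv0$, $\frac12\le V\le1$, and $|w|,|\dot w|\le1$. Ideal solutions, together with their offsets, form a compact set under locally uniform convergence.

On an ideal solution, $\mathbf 1^T\bar u^k=0$ and each coordinate of $\bar u^k$ equals either $0$ or that of $u^k$. Hence $V_k=|\bar u^k|^2/2$, which is constant. Suppose $V_k>0$ and some coordinate of $\bar u^k-u^k$ is nonzero on an interval. That coordinate of $\bar u^k$ vanishes there, so the other two are opposite nonzero constants. They equal the corresponding coordinates of $u^k$, whose derivatives are nonzero by (6), a contradiction. Thus $\bar u^k=u^k$, which is also true if $V_k=0$. Up to a time shift,
$$z_1=r_1e^{it},\qquad z_2=r_2e^{i(2t+\vartheta)} .$$

*(ii) The payoff.* Let $\Pi$ be the mean of $\sum_k\bar u^k\cdot f^k$ over $[0,2\pi]$. Splitting $\nu_k$ by groups, on ideal solutions we have
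$$\Pi=\Pi_0+\sum_{l=1}^5\mu_l\Pi_l+O(\sqrt\eta+\mu),\qquad \Pi_0=-r_1^2-r_2^2+r_1r_2(\varsigma+\varsigma')\cos\vartheta .$$
Here $\varsigma=\phi(1-a^2/r_1^2)^{3/2}$ for the offset $a$ of the doubler, and $\varsigma'$ is defined likewise for the halver. The formula for $\Pi_0$ follows from
$$\int_{-b}^b\cos2t\,(\cos t-\cos b)\,dt=\tfrac23\sin^3b,\qquad \int_{-b}^b\sin t\sin2t\,dt=\tfrac43\sin^3b .$$
For the halver we expand in $\eta$. The term of order $1/\eta$ vanishes by parity. The remainder comes from the times when $|r_1\cos t+a|\le\eta r_2$, and is $O(\sqrt\eta)$ uniformly.

Thus $\Pi_0\le-(r_1-r_2)^2$, and $\Pi_0=0$ forces $r_1=r_2$ and $\vartheta=0$. In that case, rescale so that $r_1=1$. Then $\Pi_l$ is the sum over group $l$ of the mean of kernel times output, minus its nominal value.

We claim that if $w=0$ and $\Pi_0=\dots=\Pi_{l-1}=0$, then $\Pi_l\le0$, with equality only if group $l$ is nominal on $[0,2\pi]$. The derivative of a node's contribution with respect to its bias is proportional to the integral of its kernel over the set where it is active.

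- For a driver active on an arc of half-width $b$, this integral is $2\sin b\,(\cos b-\cos\beta)$. The unique maximum is at $b=\beta$.
- By (7), $\int_{\{p_j^*>c\}}\gamma_j<0$ whenever $0<c<\max p_j^*$. A node with input $\pm s_j^*+e$ therefore has its unique maximum at $e=0$. A node with input $-p_j^*+d$ is maximal exactly when it is linear. This handles group 2. It makes the monitors constant, and so handles group 3.
- The same fact shows, for small $\kappa$, that a pair of probes has negative payoff unless both biases are within $1/40$ of nominal. In that range its payoff is a positive multiple of $-\int\gamma_jE$, with $\tilde v=\kappa v+\text{const}$. By Lemma IV.2 it vanishes only if $v$ is constant on $D_j$. Hence $\Pi_4=0$ makes $y$ constant on $[0,2\pi]$.
- The dwell nodes of group 5 are now covered by the second item. A linear node has input $\pm\Lambda\psi$, plus a term much smaller than $\Lambda$, plus a bias. The integral of $\pm\psi$ over any nontrivial sublevel set of this input is negative. The node is therefore maximal exactly when it is linear.

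Let $\mathcal Z$ be the set of ideal solutions with $w=0$ and all $\Pi_l=0$, and let $\mathcal U$ be an open neighborhood of it. On a compact set, if $F\le0$ and $F'<0$ on $\{F=0\}$, then $F+\lambda F'<0$ for small $\lambda>0$. Apply this from $l=5$ down to $l=0$. We obtain arbitrarily small $\mu_l$, and then $\eta,\mu,\kappa_0$ and $c_*>0$, such that
$$\Pi\le-c_*\quad\text{on ideal solutions outside }\mathcal U\text{ with }|w|\le C\kappa_0 . \tag{11}$$

*(iii) Averaging.* Let $\epsilon\to0$, and consider an interval $I$ with $|I|\ge\epsilon^{-1/2}$ on which $V\ge1/2$. By (10), the mean of $\Theta_k$ over $I$ is $o(1)$. By compactness, for all but a fraction $o(1)$ of the times $t\in I$, the past shifted by $t$ is $o(1)$-close to an ideal solution. Moreover, the increment of $V$ over $I$ is at most $\epsilon\int_I\Pi\,dt+O(\epsilon)$, where $\Pi$ is evaluated on these shifts. The analogous bound holds for each $V_k$.

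Call $t$ *good* if the shift is $o(1)$-close to an ideal solution in $\mathcal U$. By (11), $I$ contains a good time whenever $V$ drops by less than $c_*\epsilon|I|/2$ over it.

*(iv) Confinement.* Fix $\omega_2\ll\omega$ and $\omega_1\ll\omega_2^3$, and take $\sum\mu_l+\sqrt\eta+\mu\ll\omega_2^2$. At a good time, the offset of a driver is close to $-\sqrt V\cos\beta$. Offsets do not change in time. For small $\mathcal U$, the values of $V$ at any two good times therefore differ by less than $\omega_1/4$.

Pick $t_0$ with $V(t_0)>1-\omega_1/10$. Suppose $V<1-\omega_1$ at an earlier time. Then $V$ crosses both bands $[1-\omega_1,1-0.8\omega_1]$ and $[1-0.3\omega_1,1-0.1\omega_1]$ upwards. Each crossing takes time at least $c/\epsilon$ and so contains a good time, a contradiction.

Hence $1-\omega_1\le V\le1$ before $t_0$. It follows that there are arbitrarily early good times, which proves (b). By (10), the integral of $\Theta_k$ over any bounded window is at most $\omega_1+O(\epsilon)$. Thus *every* shift is close to an ideal solution.

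Suppose next that $V_k(t)<\frac12-\omega_2$ for some $k$ and some $t\le t_0-1/\epsilon$. On ideal solutions, the payoff of each resonator is bounded independently of $\eta$. By step (iii), $V_k$ stays below $(1-\omega_2)/2$ for a time $c\omega_2/\epsilon$. During that time $|r_1-r_2|\ge c\omega_2$, so $\Pi\le-c\omega_2^2$. Then $V$ drops by $c\omega_2^3>\omega_1$, a contradiction.

After decreasing $t_0$, we thus have $r_1\approx1$ at all times. The signals in (a) depend only on $z_1$, on the small input $w$, and on fixed offsets. They are close to nominal at good times, and hence at all times. ∎

### C. From Approximate to Exact Calibration

*Proof of Proposition IV.1(2).* Here $o(1)$ refers to $\omega\to0$, with the earlier constants fixed. Let $\theta(t_k)=2\pi k$ and $I_k=[t_k,t_{k+1}]$. Define
$$\Psi=\operatorname{Re}(ye^{-2i\theta}),\qquad \Psi_k=\Psi(t_k).$$
By (8),
$$\dot\Psi=-\delta\Psi+O(\omega|y|)+n_R\cos2\theta+n_I\sin2\theta+\sigma\sum_{\mathcal L}\gamma_jE_{j,v}. \tag{12}$$
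We show that any error makes $\Psi$ drift upwards, which a bounded past cannot afford.

*(i) A priori bound.* By Lemma IV.3(a), $\tilde v$, $e$ and $E$ are always $o(1)$ for the pairs with $v\ne\operatorname{Re}y$. On a calibrated interval, all forcing terms in (8) are $o(1)$ and $y$ is nearly constant, so $y=o(1)$ there. For the pair $(3,\operatorname{Re}y)$, the constants $e$ and $\tilde v-\operatorname{Re}y$ are therefore $o(1)$.

Let $Y=C_0\sigma^{-1/2}$, with $C_0$ a large absolute constant. While $|y|\le2Y$, a linear node with test signal $\Lambda\psi$ has input at least $\Lambda(\psi-\min\psi)-CY$, and similarly for $-\Lambda\psi$. The extrema of $\psi_R$ occur where $\cos2\theta=1$, and those of $\psi_I$ where $\sin2\theta=1$. For large $\Lambda$, the terms $n_R,n_I$ are thus supported where their weights in (12) exceed $1/2$, and $\int_{I_k}(n_R+n_I)\le\sigma^2$.

Write $y=y_1+iy_2$ and $\mathcal Q=|y|^2+\sigma y_1|y_1|/2$. Since $E_{3,\operatorname{Re}y}=|y_1|+O(1)$, equation (8) gives
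$$\partial\sqrt{\mathcal Q}\le-\delta\sqrt{\mathcal Q}+C(\sigma+n_R+n_I).$$
Starting from a calibrated interval and using $\sigma/\delta=\sigma^{-1/2}$, we obtain $|y|\le Y$. Calibrated intervals are arbitrarily early, so this holds for all $t\le t_0$. In particular,
$$y=y(t_k)e^{2i\theta}+O(\sqrt\sigma)\quad\text{on }I_k. \tag{13}$$

*(ii) Drift for small $y$.* Let
$$X_k=\int_{I_k}(n_R+n_I)+\sum_{\mathcal L}\Big(\int_{I_k}|E|+\int_{I_k\cap D_j}|\tilde v|+|e|\Big),$$
and let $\alpha_k=o(1)$ be the quantity $\alpha$ of Lemma IV.2 for $I_k$.

On $I_k$, (8) shows that $y$ differs from $y(t_k)e^{(2i-\delta)(t-t_k)}$ by $O(X_k)$. The constant function and the two damped sinusoids are linearly independent on $D_3$. Hence $\max_{I_k}|y|\le CX_k$, with $C$ independent of $\sigma$.

If $|y(t_k)|\le1/40$, Lemma IV.2 applies to all pairs. Since $\delta+\omega\ll\sigma$, (12) gives
$$\Psi_{k+1}-\Psi_k\ge c\sigma X_k-C\alpha_k . \tag{14}$$

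*(iii) Drift for large $y$.* Let $v_A=\operatorname{Re}(Ae^{2it})$. The function $|v_A|$ has period $\pi/2$, so it is orthogonal to $\gamma_3$. Using (7),
$$\int_0^{2\pi}\gamma_3\big(\max\{|v_A|,|s_3^*|\}-|s_3^*|\big)=-\int_0^{2\pi}\gamma_3\min\{|v_A|,|s_3^*|\}\ge(c-C\beta)\min\{|A|,1\}.$$
Indeed, $|s_3^*|\ge0.15$ where $\gamma_3<0$, and the part of the support of $s_3^*$ where $\gamma_3>0$ has measure $O(\beta)$. If $|y(t_k)|\ge1/40$, then (12) and (13) yield
$$\Psi_{k+1}-\Psi_k\ge-2\pi\delta\Psi_k+\sigma(c-C\sqrt\sigma)-o(1).$$
Combining this with step (ii), we get
$$\Psi_{k+1}-\Psi_k\ge c\sigma\min\{|y(t_k)|,1\}-o(1)\qquad\text{whenever }|\Psi_k|\le1. \tag{15}$$

*(iv) Exclusion of large $y$.* We have $|y(t_k)|\ge|\Psi_k|$, and $|\Psi_{k+1}-\Psi_k|<1/2$ by (13). So there is $\omega'=o(1)$, larger than $|\Psi|$ on calibrated intervals, with two properties. Once $\Psi_k\ge\omega'$, it remains so. Once $\Psi_k\ge-2\omega'$, it remains so.

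Move $t_0$ back to a calibrated interval. Every earlier time then lies between two calibrated intervals, so $|\Psi_k|\le2\omega'$. By (15), $y(t_k)=o(1)$. Hence (14) holds for all sufficiently negative $k$.

*(v) Tails of the pulses.* On a component of the complement of $P_j$, we have $p_j=Ae^{-\delta t}$. This component contains an interval on which $|\theta-\theta_{j+4}|\le\beta$, and that interval lies in $D_{j+2}$. There, the first node of $m_j$ is silent and the second is linear, so
$$(\partial+\delta)m_j=\text{const}-Ae^{-\delta t}.$$
The functions $1$, $e^{-\delta t}$, $te^{-\delta t}$ are linearly independent. The pair of $\mathcal L$ with $v=Km_j$ and dwell set $D_{j+2}$ therefore gives
$$\alpha_k\le\frac CK\sum_{|l-k|\le3}X_l ,$$
with $C$ independent of $K$. Take $K$ large and sum (14) over $k$. Since $\Psi$ is bounded, $\sum_kX_k<\infty$.

Any limit of shifts towards $-\infty$ thus has $X_k=\alpha_k=0$ for all $k$. This gives (R2), while (R1) follows from Lemma IV.3(a). Each signal $v\ne\operatorname{Re}y$ is constant on each $D_j$, and hence constant. So $w$ is constant, and $\tilde v\equiv0$ and $e=0$ for these pairs. The dwell nodes with $v=Km_0$ then give (R3). ∎

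Part 3 of Proposition IV.1 is proved in Appendix A.

## V. Embedding Turing Machines

We attach two circuits to the core. A *generator* can produce the signals of a run when its biases are chosen well. A *verifier* tests these signals. We assume nothing about the generator's biases when we analyze the verifier.

### A. Imposing Identities

**Lemma V.1. *(Exact gating).*** Let $S$ be continuous and take the values $\pm\bar s$, and let $\|v_l\|<\bar s/2$. Suppose that
$$\sum_l\big[\phi(S+v_l+d_l)+\phi(S-v_l+d_l')-2\phi(S)\big]$$
is constant. Then $d_l'=-d_l$ and $|v_l+d_l|\le|S|$ at all times, for every $l$.

*Proof.* Each term equals $e+\max\{|S+e|,|\tilde v|\}-|S|$, with $e=(d+d')/2$ and $\tilde v=v+(d-d')/2$. Choose times $t_\pm,t_0$ with $S(t_\pm)=\pm\bar s$ and $S(t_0)=0$. Let $r=\max\{|e|,|\tilde v(t_0)|\}$.

Add the values of the term at $t_+$ and $t_-$, and subtract twice its value at $t_0$. Depending on which entries attain the two maxima, the result is at most one of
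$$-2\min\{\bar s,r\},\qquad 2\|v\|-\bar s,\qquad 4\|v\|-2\bar s .$$
It is therefore negative unless $r=0$. The sum is constant, so $r=0$ for every $l$. Each term now equals $\phi(|\tilde v|-|S|)\ge0$ and vanishes at $t_0$, so it vanishes identically. ∎

An *identity* is a rational linear combination of node outputs that we require to be constant. Given finitely many identities, let $\Xi_l$ be the leaky integral of the $l$th. For $0\le j\le3$, define the input of the core by
$$(\partial+\delta)w_{j+1}=\kappa'\sum_l\big[\phi(s_j+\kappa'\Xi_l)+\phi(s_j-\kappa'\Xi_l)-2p_j\big]. \tag{16}$$
In such formulas, each $\phi$ denotes a node with its own bias. The term $p_j$ is the output of the node in (R3).

On a regular solution, and for small $\kappa'$, Lemma V.1 shows that a constant $w$ makes each $\Xi_l$ constant on each $D_j$. All the identities then hold. Conversely, if they hold, suitable biases make $w=0$.

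### B. The Verifier

For each branch $b$, the generator supplies state vectors $\pi^b,\pi'^b\in\mathbb R^\Sigma\otimes\mathbb R^\Sigma$. For each coordinate $\pi$ of $\pi^b$, we impose the identity
$$\phi(S_0+\pi)+\phi(S_0-\pi)-2\phi(S_0). \tag{17}$$
Let $o^b$ collect the half-differences of the first two outputs. We do the same for $\pi'^b$ with $S_4$, and obtain $o'^b$. Define *stores* by
$$(\partial+\delta)R^b=o^b-o'^b,\qquad (\partial+\delta)R'=\rho\sum_bA_bo'^b-\sum_bB_bo^b .$$
Let $M_b=\mathbf 1^TR^b$ and $v=\sum_bM_b-c_0\operatorname{Re}z_1$, where $c_0\ne0$ is specified below. We also impose the following identities.

- **(I1)** $\phi(p_6-R)-p_6$ for each coordinate $R$ of each $R^b$, and $\phi(p_2-R)-p_2$ for each coordinate $R$ of $R'$.
- **(I2)** $\phi(p_0+M_b)+\phi(p_0-M_b)-2p_0$ for each $b$. Also, $\phi(M_b-M_{b'})-\phi(p_0+M_b)+p_0$ for $b'\ne b$, reusing the node $\phi(p_0+M_b)$.
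- **(I3)** $\phi(S_2+v)+\phi(S_2-v)-2\phi(S_2)$.

**Lemma V.2. *(Soundness).*** Suppose that a bounded solution is regular in the core, that all the identities hold, and that $\pi^b,\pi'^b,M_b,v$ are bounded by $\beta^2/10$. Then a run exists.

*Proof.* Apply Lemma V.1 to (17). Up to constants, $o^b$ vanishes except near $\theta=0$, and $o'^b$ vanishes except near $\theta=\pi$. Call the interval $2\beta<\theta<\pi-2\beta$ of a revolution its *hold* phase, and $\pi+2\beta<\theta<2\pi-2\beta$ its *rest* phase. After subtracting constants, every store is a multiple of $e^{-\delta t}$ on each phase.

Identity (I1) says that $\min\{p_6,R-d\}$ is constant, where $d$ is the bias. By (R2), $p_6$ is strictly monotone on part of each rest phase, so $R-d$ equals that constant there. Hence $R=0$ on every rest phase, and $R\ge0$ at all times. In the same way, $R'=0$ on every hold phase.

Write $R^b=\mathbf c_k^be^{-\delta t}$ on the $k$th hold phase, so $\mathbf c^b_k\ge0$. This vector equals $\int e^{\delta t}o^b$ over the preceding arc, and also $\int e^{\delta t}o'^b$ over the following arc. Integrating the equation for $R'$ between two hold phases gives
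$$\rho\sum_bA_b\mathbf c_k^b=\sum_bB_b\mathbf c_{k+1}^b . \tag{18}$$

The first identity in (I2) says that the negative parts of the two inputs have constant sum. Compare a time when $p_0=0$ with one when $p_0\ge1/2$. Neither negative part increases, and a nonzero one strictly decreases. Both therefore vanish identically.

The second identity then says that $\min\{M_b,M_{b'}-d\}$ is constant. On each hold phase, one of $M_b,M_{b'}$ is thus constant on a subinterval, and hence zero. So at most one $\mathbf c_k^b$ is nonzero for each $k$.

By (I3) and Lemma V.1, $v$ takes the same value at all zeros of $S_2$. Each hold phase contains two such zeros at which $\operatorname{Re}z_1$ has opposite signs. So the $M_b$ do not all vanish there. Exactly one $\mathbf c_k^b$ is nonzero, and normalizing (18) gives (5). ∎

### C. The Generator

We work on the periodic solution of Proposition IV.1(3). Take a period $[t_*,t_*+T]$ that starts just before the arc $\{S_0>0\}$. A hat denotes multiplication by $e^{\delta(t-t_*)}$. In hatted variables the leak disappears and $\phi$ is unchanged.

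A *window* is an interval $[t'-\lambda,t'+2\lambda]$, for a small rational $\lambda$. We fix 32 disjoint windows. Two lie in the middle half of $\{S_0>0\}$ and two in the middle half of $\{S_4>0\}$, with the same separation $\Delta$. The other 28 come later in the period. The next lemma is proved in Appendix A.

**Lemma V.3. *(Gate signals).*** Let $\mathcal J$ be $[t',t'+\lambda]$ or $\{t'\}$, and let $\bar g\in\{0,1/2\}$. There is a rational feedforward circuit driven by $z_1$ which, for suitable biases, has a periodic state $g$ such that:

- $\hat g-\bar g=-\operatorname{dist}(t,\mathcal J)/\lambda$ on the two ramps where this value lies in $[-0.8,-0.05]$;
- $|\hat g-\bar g|<0.1$ between the ramps;
- $\hat g-\bar g<-0.75$ in the rest of the period.

For each window, let $g$ correspond to $([t',t'+\lambda],0)$, $g'$ to $(\{t'\},0)$, and $g''$ to $(\{t'\},1/2)$. These circuits do not depend on $\mathcal M$. We use them in two kinds of gates.

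*Conditional gate.* Let a control $c$ and a datum $x$ be constant during the window, in hatted variables, with $|x|\le1/20$. Four nodes produce
$$\phi(\hat g+c+x)-\phi(\hat g+c)-\phi(\hat g'+c+x)+\phi(\hat g'+c)=\int_c^{c+x}\big(1_{\hat g>-\xi}-1_{\hat g'>-\xi}\big)\,d\xi .$$
For $c\le-1/6$ this is zero. For $1/6\le c\le0.6$, it has the sign of $x$ and time integral $\lambda x$. In that case it depends only on the ramps, so the outputs for different windows are exact translates. Outside the window it vanishes as long as $c\le0.6$ and $|x|\le1/20$.

Scaling the datum down and the output up, we can add any bounded linear function of one state vector to another, conditionally on the sign of $c$.

*Shear gate.* For large $C'$, the signal $\phi(C'\hat g''+x)-\phi(C'\hat g''-x)$ vanishes outside the window. It has the sign of $x$ and time integral $2\lambda x$. For any offsets, its dependence on $x$ is nondecreasing.

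Conditional gates alone would create loops that some input destabilizes. We therefore make them weak and amplify their effect with shears. Give each register coordinate $q$ a companion $q'$, normally zero. For $a>0$ and a large integer $\Gamma$, consider the three shears
$$q'\leftarrow q'-aq,\qquad q\leftarrow q+(\Gamma+\Gamma^{-1})q',\qquad q'\leftarrow q'-q/a .$$
They map $(q,0)$ to $(-\Gamma^{-2}q,0)$ if $a=\Gamma^{-1}$, and to $(-\Gamma^2q,0)$ if $a=\Gamma$. To perform $q\leftarrow q+x$, we shrink $q$, add $-\Gamma^{-2}x$ through a conditional gate, and expand. This takes seven windows.

Given a run, define
$$\mathbf x_k=B_{b_k}\mathbf c_k,\qquad \boldsymbol\zeta_k=2\sum_{l\ge1}3^{-l}\mathbf e_{b_{k-l}},\qquad \mathbf v_k=(\mathbf x_k,\boldsymbol\zeta_k).$$
Let $A_b^+,B_b^+$ be rational left inverses. On branch $b=b_k$, we have $\mathbf v_{k+1}=F(\mathbf v_k)$ and $\mathbf v_k=F^-(\mathbf v_{k+1})$, where
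$$F(\mathbf x,\boldsymbol\zeta)=\big(A_bB_b^+\mathbf x,\ \tfrac13\boldsymbol\zeta+\tfrac23(\mathbf 1^T\mathbf x)\mathbf e_b\big),$$
$$F^-(\mathbf x,\boldsymbol\zeta)=\big(B_bA_b^+\mathbf x,\ 3\boldsymbol\zeta-2(\mathbf 1^T\boldsymbol\zeta)\mathbf e_b\big).$$

The control of branch $b=(q,s)$ for $F$ is the mass of $\mathbf x$ on the coordinates $(q,s,\cdot)$, minus $\frac12\mathbf 1^T\mathbf x$. For $F^-$ it is $\zeta_b-\frac12\mathbf 1^T\boldsymbol\zeta$. Each control lies in $[\frac16,\frac12]$ on the correct branch and is at most $-\frac16$ on the others. Unconditional additions use the control $\frac12\mathbf 1^T\mathbf x$ of the source.

The generator has two registers $Z,Z'$. Period $k$ starts with $Z=r\mathbf v_k$ and $Z'=0$, where $r\in[1,1.01]$ is fixed below. In hatted variables, the generator does the following.

1. In the first window it adds $\kappa''B_b^+\mathbf x$ to $\pi^b$, conditionally on branch $b$, where $\mathbf x$ is read from $Z$. In the second window it subtracts the same amount.
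2. In the next two windows it does the same for $\pi'^b$.
3. In the remaining windows it performs
$$Z'\leftarrow Z'+F(Z),\quad Z\leftarrow Z-F^-(Z'),\quad Z\leftarrow Z+\rho Z',\quad Z'\leftarrow Z'-Z/\rho .$$

The period ends with $\hat Z=\rho r\mathbf v_{k+1}$ and $Z'=0$. Since $\rho=e^{\delta T}$, this means $Z=r\mathbf v_{k+1}$. Each gate moves its target monotonically. Throughout the period, all controls are therefore at most $0.6$ and all data are bounded independently of $\Gamma$, as the gates require.

**Lemma V.4. *(Gain and completeness).*** The rational parameters can be computed from $\mathcal M$ so that:

1. on every past of the full circuit, all states are bounded by $C_{\mathcal M}\|u\|$, and $\|w\|+\|\dot w\|\le\kappa_0\|u\|$;
2. if $\|u\|\le C_1$, the smallness conditions of Lemma V.2 and of Lemma V.1 for (16) hold;
3. if a run exists, then for suitable biases the full circuit has a bounded solution on $\mathbb R$ whose clock is periodic and nonconstant.

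*Proof.* For any offsets, each pair $(q,q')$ has the form in Lemma III.2 with $L\le C\Gamma$. Its forcing is at most $C'_{\mathcal M}\Gamma^{-2}\|(Z,Z')\|$ plus a computable multiple of $\|u\|$. Here $C'_{\mathcal M}$ is computable and independent of $\Gamma$. The loop gain is thus $O(C'_{\mathcal M}/\Gamma)$, and we choose $\Gamma$ to make it less than $1/2$.

All remaining states outside the core are feedforward, and none of them reads a node that depends on $w$. This gives computable bounds in terms of $\|u\|$. We take $c_0$ to be a fixed multiple of $\kappa''$, choose $\kappa''$ small, and then choose $\kappa'$ small. Parts 1 and 2 follow.

For part 3, run the generator as described. In period $k$, only $\pi^{b_k}$ and $\pi'^{b_k}$ are nonzero. The two gate outputs that create and remove each of them are translates by $\Delta$. These signals are therefore nonnegative, supported in the middle halves of their arcs, and have hatted integral $\kappa''\Delta r\mathbf c_k$.

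For small $\kappa''$, (17) holds, with $o^b=\pi^b$ and $o'^b=\pi'^b$. By (5), the stores are nonnegative, $R^b$ vanishes on the rest phases, and $R'$ vanishes on the hold phases. At most one $M_b$ is nonzero at any time. This gives (I1) and (I2).

On a hold phase, $\sum_bM_b=\kappa''\Delta re^{-\delta(t-t_*)}$. Both this function and $\operatorname{Re}z_1$ decrease from the first zero of $S_2$ to the second. We can thus fix a rational ratio $c_0/\kappa''>0$ and a real $r\in[1,1.01]$, independent of $\mathcal M$, so that $v$ takes the same value at both zeros. These zeros are simple, and $v$ has Lipschitz constant $O(\kappa'')$. Hence (I3) holds for small $\kappa''$, with a computable threshold.

All the identities hold, so $w=0$. This is consistent with the periodic solution of the core. ∎

### D. Proof of the Main Result

*Proof of Theorem II.1.* Let $W=HG/\delta$ for the full circuit. The core, the gate signals and their constants are finitely many fixed rational data. By Lemma V.4, $W$ is computable from $\mathcal M$.

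Consider a nonzero past, for any offsets. By Lemma V.4(1), its clock is nonzero and Proposition IV.1(2) applies. After rescaling, a limit of its shifts is regular with $w$ constant. By (16), all the identities hold on this limit, and Lemma V.2 produces a run.

If $\mathcal M$ is mortal, Lemma III.3 excludes runs. There is then no nonzero past, and $W$ is recruitable by Proposition III.1. If $\mathcal M$ is not mortal, Lemma V.4(3) gives a bounded solution of (1) that does not converge.

Finally, (R1) forces the drivers to have finite offsets. Whatever the machine, there is thus no nonzero past with $a\in\{\pm\infty\}^n$. For these offsets, (3) is the linear system $\dot x=(-I+DW)x$, with $D$ an arbitrary diagonal $0$–$1$ matrix. All these systems are therefore Hurwitz, so $-I+W$ is totally Hurwitz.

Completeness follows from that of mortality and from the semidecidability in Proposition III.1. ∎

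**Remark V.5. *(Scope).*** The size of $W$ grows with the machine. We do not impose Dale's law or the genericity assumption $\det W\ne0$ of [2], and we treat only unbounded activation functions. The theorem concerns exact tests on all rational matrices. It is compatible with sufficient conditions such as [1, Thm IV.4], and with exact tests on special classes.

## VI. Conclusions and Future Work

We have shown that the structural hypothesis of HSR cannot be decided from rational synaptic weights, even when every linear mode is stable. Recruitability can always be certified when it holds. However, no algorithm always detects its failure, and no computable bound gives the timescale separation that suffices. In particular, no decidable condition can replace total Hurwitzness as a characterization for all rational matrices.

Future work includes saturating activations, networks that obey Dale's law, and networks of fixed size. It would also be valuable to identify biologically meaningful architectures on which recruitability is decidable.

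## Appendix A. Additional Proofs

*Proof of Proposition III.1.* Recruitability implies (2) by rescaling time. Assume (2), and consider a past with its offsets made finite. Then $x+\phi(a)$ is a solution of (1) that stays in a bounded set in backward time. By (2) it equals $h(d)$ at every time. The same applies to the constant solution $\phi(a)$, so $x=0$.

Now assume that there is no nonzero past. We claim that there is $T'$ such that every solution of (3), for every $a$, satisfies
$$|x(T')|\le\tfrac12\max_{[0,T']}|x| .$$
Otherwise, take counterexamples with $T'\to\infty$, rescale them to have maximum $1$, and shift $T'$ to $0$. By Arzelà–Ascoli, a subsequence converges to a nonzero past, which proves the claim.

The claim shows that the maxima of $|x|$ over consecutive intervals of length $T'$ decrease by a factor of at least two. So (3) is GES, uniformly in $a$. Taking $a\in\{\pm\infty\}^n$ shows that $-I+W$ is totally Hurwitz. Then $I-W$ has positive principal minors, and (1) has a unique equilibrium $x^*$ for each $d$ [18, Thm 3.3.7]. Centering at $x^*$ gives (3) with $a=Wx^*+d$, so $W$ is recruitable.

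It follows that $W$ is recruitable if and only if, for some integer $T'$, we have $|x(T')|<1/2$ for all $a$ and all $|x(0)|=1$. For given $T'$, it suffices to consider offsets in a computable bounded box. The condition is then a strict inequality for the maximum of a computable function on a compact set, so it is semidecidable. ∎

*Proof of Proposition IV.1(3).* Let $\Omega=2\pi/T$. We look for $z_k=e^{ik\Omega t}+\tilde z_k$, where $\tilde z_k$ is $T$-periodic with vanishing $k$th Fourier coefficient. The free parameters are the biases of the eight second drivers and of the four tuners.

Compute the pulses from $z_1$. Evaluate $f^k$ with $y=m_j=w=0$, giving the input $\pm s_j$ to every node whose nominal input is $\pm s_j^*$, and treating the nominally linear nodes as linear. Then $f^k$ is a Lipschitz function of $z$. The nonresonant part of (6) is a contraction for small $\epsilon$. It determines $\tilde z_k=O(\epsilon)$ continuously in the parameters.

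Twelve real equations remain. Eight require $\int e^{\delta t}(\partial+\delta)p_j\,dt=0$ over one passage through $P_j$, which makes $p_j$ vanish outside $P_j$. The other four require the $k$th Fourier coefficient of $f^k$ to equal a prescribed number that is $o(1)$ as $\epsilon\to0$.

At $\epsilon=0$, the nominal biases solve these equations. Each pulse equation depends only on its own driver, and is strictly monotone in that bias. Each of the other four is strictly monotone in one tuner bias and independent of the other three. The system is thus triangular and locally injective, so it has nonzero local degree. For small $\epsilon$ it has a solution close to nominal.

At this solution $p_j\ge0$, and $p_j,p_{j+4}$ have disjoint supports. The monitors are then constant, and $E=n_R=n_I=0$. The values used for $y$ and $m_j$ are therefore consistent, and we have a regular solution of the core.

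Finally, $f^1$ is Lipschitz in time, uniformly in $\epsilon$. Hence $\ddot z_1=-z_1+O(\epsilon)$ almost everywhere. This gives strict convexity and the simple zeros. ∎

*Proof of Lemma V.3.* Choose a smooth $T$-periodic function $g^\circ$ that has the stated properties with some margin and whose hatted version is affine near the two ramps. Then $F^\circ=(\partial+\delta)^2g^\circ$ vanishes near the ramps.

Let $g$ be the periodic solution of $(\partial+\delta)^2g=\sum_la_lo_l$. Here the $a_l$ are rational, and the $o_l$ are outputs of nodes that read $z_1$ and are silent on the ramps. Two states and one linear node realize $g$.

By strict convexity, such an output can be concentrated on an arbitrarily short arc near any time, using a rational reading direction. Sums of this form therefore approximate weakly, with bounded total mass, any continuous function supported off the ramps. In particular, $g$ can be made uniformly close to $g^\circ$.

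Equality on the ramps amounts to matching the value and the derivative at one point of each ramp. These are four linear functionals of the forcing. Their kernels solve the adjoint equation away from the two points, so they are linearly independent on the complement of the ramps.

Choose four times at which the kernels form an invertible matrix, and place four narrow outputs there with small rational weights. The derivative of the four functionals with respect to the four biases is invertible. Varying these biases therefore sweeps out a neighborhood of the initial values of the functionals.

Now approximate $F^\circ$ minus these four outputs so closely that the remaining mismatch can be corrected within that neighborhood. Correcting it gives the required $g$. ∎
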